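# GAPS IN THE PENALTY EXPONENT FOR BILEVEL MULTIOBJECTIVE PROBLEMS WITH A SMOOTH CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wan and Zhao obtained two necessary optimality conditions for bilevel multiobjective problems, one from the KKT reformulation and one by penalizing the value function gap $V$, and asked how they are related. We answer this for $C^\infty$ data with a convex lower level, assuming Slater's condition, upper level regularity and inner semicompactness of the solution mapping. Let $\theta^*$ be the supremum of the exponents $\theta\le1$ for which a given point is stationary under a penalty $\tau V^\theta$. If $\theta^*>1/2$, the KKT reformulation is strongly stationary at every lower level multiplier. This can fail when $\theta^*=1/2$. Larger exponents confine the adjoint multiplier to smaller, explicit polyhedral cones. As a result, $\theta^*$ never lies in the intervals $(2/3,3/4),(4/5,5/6),(6/7,7/8),\dots$, while polynomial examples attain every other rational number in $(0,1]$. If the lower level multiplier is unique, the only possible values above $1/2$ are $3/4,5/6,7/8,\dots$ and $1$.

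**Key words:** *bilevel programming, multiobjective programming, partial calmness, strong stationarity, exact penalty*

**Mathematics Subject Classification:** *90C29, 90C30, 90C33*

## 1 Introduction

Optimality conditions for a bilevel program are usually derived in one of two ways. One replaces the lower level problem by its KKT system. The other, due to Ye and Zhu [15], penalizes the value function constraint under an assumption called partial calmness. Ye [14] treated a multiobjective upper level, and Dempe, Gadhi and Zemkoho [2] treated a multiobjective lower level. Li, Wan and Zhao [5] studied the bilevel multiobjective optimization problem

$$\text{(BMOP)}\qquad \min_{x,y}\ F(x,y)\quad s.t.\quad G(x)\le0,\ \ H(x)=0,\ \ y\in\psi_{we}(x). \tag{1.1}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, $F$ has $l$ components, and $\psi_{we}(x)$ is the weakly efficient set of $\min_y\{f(x,y):g(x,y)\le0\}$, where $f$ has $r$ components.

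Let $X=\{x:G(x)\le0,\ H(x)=0\}$ and let $Z$ be the unit simplex of $\mathbb R^r$. Write $p=(x,z)$, $w=(p,y)$ and $\bar f(w)=\langle z,f(x,y)\rangle$. Denote by $\varphi(p)$ and $\psi(p)$ the optimal value and the solution set of $\min_y\{\bar f(p,y):g(x,y)\le0\}$, and put

$$\Omega=\{w:x\in X,\ z\in Z,\ g(x,y)\le0\},\qquad V(w)=\bar f(w)-\varphi(p).$$

For a convex lower level, [5] passes from (1.1) to the minimization of $F$ over $\{w\in\Omega:V(w)=0\}$. Theorem 4.7 of [5] is an M-stationarity condition of Fritz John type for the KKT reformulation of this problem. Theorem 5.9 of [5] is a second condition. It assumes that the point locally solves

$$\min_w\ F(x,y)+\tau V(w)^\theta\,\mathbf 1\quad s.t.\quad w\in\Omega \tag{1.2}$$

with $\theta=1$, where $\mathbf 1$ is the vector of ones. The relationship between the two conditions is left open in [5, Section 6].

Partial calmness is restrictive, as Henrion and Surowiec [3] and Mehlitz, Minchenko and Zemkoho [7] showed for scalar problems. Zemkoho and Zhou [17] compared the two reformulations in the scalar case. A standard remedy is to take $\theta<1$. Square root penalties appear in Ye, Zhu and Zhu [16], fractional penalties for subanalytic data in Luo, Pang, Ralph and Wu [6], and algorithms based on Hölder error bounds in [1]. So it is natural to ask how far $\theta$ can be lowered before the multiplier rule is lost, and what each exponent says about the KKT reformulation.

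The closest earlier results concern ordinary nonlinear programs. Yang and Meng [13] and Meng and Yang [8] derived KKT conditions from exact penalties of order greater than $1/2$ for $C^{1,1}$ constraints. We borrow from [8] the idea of studying the directions along which the penalty term is negligible. Their threshold does not apply directly to (1.2), because $V$ need not be $C^{1,1}$ and can grow like $t^{4/3}$ along a ray.

We work under assumptions (A1)–(A3) below: $C^\infty$ data, a convex lower level, Slater's condition, upper level regularity and inner semicompactness. Let $\theta^*$ be the supremum of the $\theta\le1$ for which the point is stationary in (1.2) for some $\tau$. We introduce multiplier rules $(S_1),(S_2),\dots$ of nondecreasing strength, where $(S_1)$ is strong stationarity at every lower level multiplier. Our main result is

$$\theta^*>\frac{k}{k+1}\ \Longrightarrow\ (S_k)\ \Longrightarrow\ \theta^*\ge\frac{k}{k+1}\qquad(k=1,2,\dots). \tag{1.3}$$

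No constraint qualification for the KKT reformulation is needed. Convexity forces $(S_{2j})$ and $(S_{2j+1})$ to coincide, so $\theta^*$ avoids the set

$$\mathcal G=\bigcup_{j\ge1}\Big(\frac{2j}{2j+1},\frac{2j+1}{2j+2}\Big).$$

Conversely, every rational number in $(0,1]\setminus\mathcal G$ occurs. We are not aware of an earlier version of (1.3) or of these gaps, even for $l=r=1$.

Section 2 states the assumptions and the two kinds of conditions. Section 3 constructs the cones that define $(S_k)$. Section 4 proves (1.3) and its consequences. Section 5 gives the examples.

## 2 Preliminaries

This section fixes the setting. Throughout, $\bar w=(\bar p,\bar y)=(\bar x,\bar z,\bar y)\in\Omega$ satisfies $V(\bar w)=0$. We regard $F$ and $g$ as functions of $w$, and $\nabla F,\nabla g$ denote their Jacobians at $\bar w$. The constant $C$ may change from line to line.

### 2.1 The two kinds of optimality conditions

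The following assumptions hold in the whole paper.

**(A1)** $F,G,H,f,g$ are of class $C^\infty$, and the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex for every $x\in\mathbb R^n$.

**(A2)** The Mangasarian–Fromovitz constraint qualification (MFCQ) holds for $X$ at $\bar x$, and $g(\bar x,y^\circ)<0$ for some $y^\circ$.

**(A3)** Every sequence $p_\nu\to\bar p$ in $X\times Z$ has a subsequence along which there are bounded $y'_\nu\in\psi(p_\nu)$.

Apart from the higher smoothness, these are the convexity and regularity hypotheses of [5, Theorem 5.9]. Partial calmness is not assumed. By (A3), $\psi(p)\neq\emptyset$ for $p\in X\times Z$ near $\bar p$.

The constraints of $\Omega$ satisfy MFCQ at $\bar w$. Indeed, combine an MFCQ direction for $X\times Z$ with a large multiple of $y^\circ-\bar y$. Let $T_\Omega$ be the linearized cone of $\Omega$ at $\bar w$ and let $N_\Omega$ be its polar. Under MFCQ, the distance to $\Omega$ is locally bounded by a multiple of the constraint violation [9]. Hence for every $d\in T_\Omega$ there are points

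$$w(t)=\bar w+td+O(t^2)\in\Omega\qquad(t\downarrow0). \tag{2.1}$$

Put $L(w,\mu)=\bar f(w)+\mu^\top g(w)$, $I=\{i:g_i(\bar w)=0\}$ and

$$\Lambda=\{\mu\ge0:\nabla_yL(\bar w,\mu)=0,\ \mu^\top g(\bar w)=0\}.$$

This set is nonempty by (A2). Let $M(\mu)$ be the Jacobian of $w\mapsto\nabla_yL(w,\mu)$ at $\bar w$.

The KKT reformulation is *strongly stationary* at $(\bar w,\mu)$, $\mu\in\Lambda$ (cf. [10]), if there are $\lambda\in\mathbb R^l_+\setminus\{0\}$, $\tau\ge0$ and $\eta\in\mathbb R^m$ with

$$0\in\nabla F^\top\lambda+M(\mu)^\top\eta-\tau\nabla g^\top\mu+N_\Omega, \tag{2.2}$$

$$\nabla_yg_i(\bar w)^\top\eta\ge0\ \text{ for }i\in I,\quad\text{with equality if }\mu_i>0. \tag{2.3}$$

The term with $\tau$ frees the sign of the multiplier of $g_i$ when $\mu_i>0$. Written in components, this is the system (4.2)–(4.6) of [5] with $\mu_0=1$ and $\eta^{kkt}=\eta$, in which both multipliers of each biactive index are nonnegative. It therefore implies condition (4.7) of [5].

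The condition of [5, Theorem 5.9] with $\rho_0=1$ can be written as

$$0\in\nabla F^\top\lambda+\tau\Big(\nabla\bar f(\bar w)-\sum_j\pi_j\nabla_wL(\bar p,y^j,\beta^j)\Big)+N_\Omega. \tag{2.4}$$

Here $\lambda\in\mathbb R^l_+\setminus\{0\}$, $\tau>0$, the $\pi_j$ are finitely many convex weights, $y^j\in\psi(\bar p)$, and $\beta^j$ is a lower level multiplier at $y^j$.

### 2.2 Penalty exponents

Let $\Phi(w)=\max_j\,(F_j(w)-F_j(\bar w))$.

**Definition 2.1.** Let $\theta\in(0,1]$. In each item the inequality is required for some $\tau>0$ and all $w\in\Omega$ near $\bar w$. The point $\bar w$ is

(i) *partially calm of order $\theta$* if $\Phi(w)+\tau V(w)^\theta\ge0$;

(ii) *stationary of order $\theta$* if $\Phi(w)+\tau V(w)^\theta\ge-o(\|w-\bar w\|)$;

(iii) *sharp of order $\theta$* if $\Phi(w)+\tau V(w)^\theta\ge c\|w-\bar w\|$ with a constant $c>0$.

The *critical order* $\theta^*$ is the supremum of the $\theta$ satisfying (ii), and is $0$ if there is none.

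Property (i) says that $\bar w$ is a local weakly efficient solution of (1.2). Partial calmness in the sense of [5] implies (i) with $\theta=1$ [5, Remark 5.4]. Clearly (iii) implies (i), and (i) implies (ii).

Call $d$ a *descent direction* if every component of $\nabla Fd$ is negative. Following the idea of [8], define

$$K_\theta=\{d:\ \exists\,t_\nu\downarrow0,\ w_\nu\in\Omega\ \text{ with }(w_\nu-\bar w)/t_\nu\to d,\ \ V(w_\nu)^\theta=o(t_\nu)\}.$$

These cones lie in $T_\Omega$ and increase with $\theta$.

**Lemma 2.2.** (i) *If $\bar w$ is stationary of order $\theta$, then $K_\theta$ contains no descent direction.*

(ii) *If $K_\theta$ contains no descent direction, then $\theta^*\ge\theta$.*

(iii) *$\bar w$ is sharp of order $\theta$ if and only if $\max_j(\nabla Fd)_j>0$ for all $d\in K_\theta\setminus\{0\}$.*

*Proof.* If $(w_\nu-\bar w)/t_\nu\to d$, then $\Phi(w_\nu)/t_\nu\to\max_j(\nabla Fd)_j$. This gives (i) and the necessity in (iii).

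Suppose that $\bar w$ is not stationary of some order $\theta'<\theta$. Then there are $c>0$ and $w_\nu\to\bar w$ in $\Omega$ with $\Phi(w_\nu)+V(w_\nu)^{\theta'}\le-ct_\nu$, where $t_\nu=\|w_\nu-\bar w\|>0$. Thus $V(w_\nu)^{\theta'}=O(t_\nu)$, and any cluster point of $(w_\nu-\bar w)/t_\nu$ is a descent direction in $K_\theta$. This proves (ii).

If $\bar w$ is not sharp of order $\theta$, there are $w_\nu\to\bar w$ in $\Omega$ with $\Phi(w_\nu)+\nu V(w_\nu)^\theta<t_\nu/\nu$. Any cluster point $d$ as above is then a unit vector in $K_\theta$ with $\nabla Fd\le0$. □

## 3 The flatness cones of the lower level problem

In this section we describe the directions in which the follower can leave $\bar y$ at very small cost. We use Hoffman's bound [4] in two forms. The distance to a polyhedral cone is at most a constant times the violation of its defining inequalities. The distance to a finite intersection of polyhedral cones is at most a constant times the sum of the distances to them.

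We begin with a single function. The dilation argument in the next proof comes from the theory of convex functions of finite type, see Schulz [11]. We give it in full because finite type is not assumed.

**Lemma 3.1.** *Let $b:\mathbb R^m\to\mathbb R$ be convex and $C^\infty$, with $b(0)=0$ and $\nabla b(0)=0$. For $j\ge0$ put*
$$E^j=\{u:b(su)=O(|s|^{j+1})\text{ as }s\to0\}.$$

(i) *$E^j$ is a subspace, $E^0=\mathbb R^m$ and $E^{2j+1}=E^{2j}$. Moreover $b(u)\le C\|u\|^{j+1}$ for $u\in E^j$ with $\|u\|\le1$.*

(ii) *For $j\ge1$, $0<\delta<1/j$ and $A>0$ there is $C$ such that $\operatorname{dist}(u,E^j)\le C\,b(u)^{1/j-\delta}$ whenever $\|u\|\le A$.*

*Proof.* (i) We have $0\le b(s(u+v))\le\frac12b(2su)+\frac12b(2sv)$, so $E^j$ is a subspace. Jensen's inequality in a basis of $E^j$ gives the uniform bound. The first nonzero Taylor term of the nonnegative function $s\mapsto b(su)$ has even degree, so $E^{2j+1}=E^{2j}$.

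(ii) Take an even $N>1/\delta$ and put $P(u)=b(u)+\|u\|^N$. The subspaces $E^i(P)$ defined by $P$ equal $E^i$ for $i<N$ and equal $\{0\}$ for $i\ge N$. Choose an orthonormal basis $e_1,\dots,e_m$ adapted to this chain. Let $\omega_\alpha\in[2,N]$ be the order of vanishing of $s\mapsto P(se_\alpha)$, so that $E^i(P)=\operatorname{span}\{e_\alpha:\omega_\alpha>i\}$. Define

$$J_\varepsilon v=\sum_\alpha\varepsilon^{1/\omega_\alpha}v_\alpha e_\alpha,\qquad P_\varepsilon=\varepsilon^{-1}P\circ J_\varepsilon.$$

By Jensen's inequality, $P_\varepsilon$ stays bounded on bounded sets as $\varepsilon\downarrow0$. Give the monomial $v^\gamma$ the weight $\operatorname{wt}(\gamma)=\sum_\alpha\gamma_\alpha/\omega_\alpha$. On bounded sets, Taylor's formula gives

$$P_\varepsilon(v)=\sum_{|\gamma|\le N}c_\gamma\,\varepsilon^{\operatorname{wt}(\gamma)-1}v^\gamma+O(\varepsilon^{1/N}).$$

Boundedness forces $c_\gamma=0$ when $\operatorname{wt}(\gamma)<1$. Hence $P_\varepsilon$ converges locally uniformly to a nonnegative convex polynomial $Q$ with $Q\circ J_\varepsilon=\varepsilon Q$.

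The zero set of $Q$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under $J_{1/2}$. If it were nontrivial, it would contain an eigenvector $v$ of $J_{1/2}$, that is, a nonzero combination of vectors $e_\alpha$ with a common value $\omega_\alpha=i$. Then $P(sv)/s^i=P_{s^i}(v)\to0$ as $s\downarrow0$. This gives $v\in E^i(P)$, which is impossible.

So there is $c>0$ such that, for small $\varepsilon$, $P_\varepsilon\ge c$ on the unit sphere. By convexity the same holds outside it. Thus $P(u)<c\varepsilon$ implies $u=J_\varepsilon v$ with $\|v\|<1$, and hence $\operatorname{dist}(u,E^j)\le\varepsilon^{1/j}$.

Finally, let $\|u\|\le A$ and $b(u)\le\varepsilon$ with $\varepsilon$ small. By convexity $P(\varepsilon^{1/N}u)\le(1+A^N)\varepsilon$. Therefore $\operatorname{dist}(u,E^j)\le C\varepsilon^{1/j-1/N}$. This proves (ii) when $b(u)$ is small, and the remaining case is trivial. □

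We now turn to the lower level problem at $\bar p$. Put

$$h_0(u)=\bar f(\bar p,\bar y+u)-\bar f(\bar w),\qquad h_i(u)=g_i(\bar x,\bar y+u)\quad(i\in I).$$

In the rest of this section $i$ ranges over $\{0\}\cup I$. Let $a_i=\nabla h_i(0)$ and $b_i(u)=h_i(u)-a_i^\top u\ge0$. Let $E_i^j$ be the subspaces of Lemma 3.1 for $b_i$.

**Definition 3.2.** The *flatness cones* are

$$T_1=\{u:a_i^\top u\le0\ \ \forall i\},\qquad T_k=T_{k-1}\cap\bigcap_{i:\ \kappa_i<k}E_i^{\lfloor k/\kappa_i\rfloor}\quad(k\ge2),$$

where $\kappa_i$ is the least $j\ge1$ with $a_i\perp T_j$, and $\kappa_i=\infty$ if there is none.

The recursion is well defined, since the values $\kappa_i<k$ depend only on $T_1,\dots,T_{k-1}$. The cones are polyhedral and do not involve any multiplier. As $E_i^0=E_i^1=\mathbb R^m$, we have $T_k\subset E_i^{\lfloor k/\kappa_i\rfloor}$ for all $i$ and $k$.

Stepwise reductions of this kind underlie the error bounds of Wang and Pang [12] for convex quadratic systems. See [18] for recent bounds for convex polynomial systems. For our purpose we need matching estimates in both directions at every order.

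**Lemma 3.3.** *Let $k\ge1$, $A>0$ and $0<\delta<1/k$.*

(i) *$T_{2j+1}=T_{2j}$ for every $j\ge1$.*

(ii) *There is $C$ such that*
$$\operatorname{dist}(u,T_k)\le C\varepsilon^{1/k-\delta} \tag{3.1}$$
*whenever $\|u\|\le A$, $0<\varepsilon\le1$ and $h_i(u)\le A\varepsilon$ for all $i$.*

(iii) *For $k\ge2$, the last hypothesis in (ii) can be replaced by the following: $h_i(u)\le A\sqrt\varepsilon$ for all $i$, and $b_i(u)\le A\varepsilon$ whenever $\kappa_i=1$.*

(iv) *For every $v\in T_k$ there are $C$ and a curve $u(s)=sv+o(s)$ such that $h_i(u(s))\le Cs^{k+1}$ for all $i$ and all small $s>0$.*

*Proof.* (i) Let $k\ge3$ be odd and $\kappa_i<k$. Either $\lfloor k/\kappa_i\rfloor=\lfloor(k-1)/\kappa_i\rfloor$, or $k/\kappa_i$ is an odd integer and exceeds $\lfloor(k-1)/\kappa_i\rfloor$ by one. In both cases Lemma 3.1(i) gives $E_i^{\lfloor k/\kappa_i\rfloor}=E_i^{\lfloor(k-1)/\kappa_i\rfloor}\supset T_{k-1}$.

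(iii) Since $a_i^\top u\le h_i(u)$, Hoffman's bound gives $\operatorname{dist}(u,T_1)\le C\sqrt\varepsilon$. We prove (3.1), for all $\delta$, by induction on $k\ge2$. The preceding estimate or the induction hypothesis gives $\operatorname{dist}(u,T_{k-1})\le C\varepsilon^{1/k}$.

Let $\kappa=\kappa_i<k$. For every small $\delta'>0$ we have $b_i(u)\le C\varepsilon^{1/\kappa-\delta'}$. This is assumed if $\kappa=1$. If $\kappa\ge2$, it follows from the induction hypothesis and

$$b_i(u)=h_i(u)-a_i^\top u\le A\sqrt\varepsilon+\|a_i\|\operatorname{dist}(u,T_\kappa).$$

Apply Lemma 3.1(ii) with $j=\lfloor k/\kappa\rfloor$. Since $j\kappa\le k$, we get $\operatorname{dist}(u,E_i^j)\le C\varepsilon^{1/k-\delta}$. Hoffman's bound for the intersection defining $T_k$ completes the step.

(ii) Now Hoffman's bound gives $\operatorname{dist}(u,T_1)\le C\varepsilon$, which settles $k=1$. If $\kappa_i=1$, then $|a_i^\top u|\le C\varepsilon$ and so $b_i(u)\le C\varepsilon$. Thus (iii) applies for $k\ge2$.

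(iv) For $1\le j\le k$ choose $u_j$ in the relative interior of $T_j$. Then $a_i^\top u_j\le0$, with strict inequality if $j<\kappa_i$. Put $\varepsilon=s^{k+1}$ and

$$u(s)=\sum_{j=1}^kU_j,\qquad U_k=sv+s^{3/2}u_k,\qquad U_j=c_j\,\varepsilon^{1/(j+1)}u_j\quad(j<k).$$

The constants $c_j>0$ will be chosen in the order $c_{k-1},\dots,c_1$. We have $u(s)=sv+o(s)$, $U_j\in T_j$, $\|U_j\|=O(\varepsilon^{1/(j+1)})$ and $a_i^\top U_j\le0$.

If $\kappa_i>k$, then $h_i(u(s))\le s^{3/2}a_i^\top u_k+O(s^2)\le0$ for small $s$.

Let $\kappa=\kappa_i\le k$. By convexity, $b_i(u(s))\le\frac1k\sum_jb_i(kU_j)$. The terms with $j<\kappa$ are $O(\|U_j\|^2)=o(\varepsilon^{1/\kappa})$. For $j\ge\kappa$ we use $U_j\in E_i^{\lfloor j/\kappa\rfloor}$, Lemma 3.1(i) and the inequality $(\lfloor j/\kappa\rfloor+1)/(j+1)\ge1/\kappa$. This gives

$$b_i(u(s))\le(C_i+o(1))\,\varepsilon^{1/\kappa},$$

where $C_i$ does not depend on $c_1,\dots,c_{\kappa-1}$. If $\kappa=1$, then $h_i(u(s))\le b_i(u(s))\le C\varepsilon$. If $\kappa\ge2$, then

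$$h_i(u(s))\le\big(c_{\kappa-1}\,a_i^\top u_{\kappa-1}+C_i+o(1)\big)\varepsilon^{1/\kappa}.$$

We take $c_{\kappa-1}$ so large that this is negative, for small $s$, for every $i$ with $\kappa_i=\kappa$. □

**Remark 3.4.** By (ii) and (iv), $T_k$ consists exactly of the initial directions of curves that violate lower level feasibility and optimality by $O(s^{k+1})$. If $I=\emptyset$, it is the set of $v$ for which the derivatives of $s\mapsto\bar f(\bar p,\bar y+sv)$ of orders $1,\dots,k$ vanish at $0$.

## 4 Relationship between the KKT approach and penalization

In this section we first compare the cones $K_\theta$ with linearized cones of the KKT reformulation, and then dualize. For $\mu\in\Lambda$ put

$$D_k(\mu)=\{d\in T_\Omega:\ \mu^\top\nabla g\,d=0,\ \ v^\top M(\mu)d\ge0\ \ \forall v\in T_k\},\qquad D_k=\bigcup_{\mu\in\Lambda}D_k(\mu).$$

For a fixed $\mu\in\Lambda$ we also use the function

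$$B(w,u)=L(p,y+u,\mu)-L(w,\mu)-\nabla_yL(w,\mu)^\top u.$$

It is nonnegative whenever $z\ge0$, and $B(\bar w,u)=b_0(u)+\sum_{i\in I}\mu_ib_i(u)$.

**Theorem 4.1.** *Assume (A1)–(A3), and let $k\ge1$ and $\theta\in(0,1]$.*

(i) *If $\theta>k/(k+1)$, then $D_k\subset K_\theta$.*

(ii) *If $\Lambda$ is a singleton, $k\ge2$ and $\theta>(k-1)/k$, then $D_k\subset K_\theta$.*

(iii) *$K_{k/(k+1)}\subset D_k$.*

*Proof.* (i) Let $d\in D_k(\mu)$ and take $w=(p,y)=w(t)$ from (2.1). By (A3), along a sequence $t\downarrow0$ there are bounded $y'\in\psi(p)$. Put $u=y'-y$. Since $g(x,y')\le0$, $\bar f(p,y')\le\bar f(w)$ and $\|w-\bar w\|=O(t)$, we have

$$h_i(u)\le Ct\qquad(i\in\{0\}\cup I). \tag{4.1}$$

As $\mu^\top g(x,y')\le0$,

$$V(w)\le L(w,\mu)-L(p,y',\mu)-\mu^\top g(w)=-\nabla_yL(w,\mu)^\top u-B(w,u)-\mu^\top g(w).$$

Here $\mu^\top g(w)=O(t^2)$ and $\nabla_yL(w,\mu)=tM(\mu)d+O(t^2)$. The definition of $D_k(\mu)$ gives $-u^\top M(\mu)d\le C\operatorname{dist}(u,T_k)$. Hence

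$$V(w)+B(w,u)\le C\varepsilon,\qquad\text{where }\ \varepsilon:=t\operatorname{dist}(u,T_k)+t^2. \tag{4.2}$$

By (4.1) and Lemma 3.3(ii), $\operatorname{dist}(u,T_k)\le Ct^{1/k-\delta}$. So $V(w)\le Ct^{1+1/k-\delta}$ for every small $\delta>0$, and $V(w)^\theta=o(t)$.

(ii) Let $\Lambda=\{\mu\}$. We first claim that $\mu_i>0$ whenever $i\in I$ and $\kappa_i=1$. By Farkas' lemma, $a_i\perp T_1$ gives $a_i+\sum_{j\in\{0\}\cup I}\gamma_ja_j=0$ with $\gamma_j\ge0$. Add the identity $a_0+\sum_{j\in I}\mu_ja_j=0$ and divide by $1+\gamma_0$. The result is an element of $\Lambda$ with positive $i$th component, which proves the claim.

Keep the notation of part (i). For small $t$, the weight component $2z-\bar z$ of $2w-\bar w$ is nonnegative. Taylor's formula in $w$ and (4.2) therefore give

$$B(\bar w,u)\le B(\bar w,u)+B(2w-\bar w,u)=2B(w,u)+O(t^2)\le C\varepsilon.$$

By the claim, $b_i(u)\le C\varepsilon$ whenever $\kappa_i=1$. Also $h_i(u)\le Ct\le C\sqrt\varepsilon$ for all $i$, and $\varepsilon\to0$. Lemma 3.3(iii) yields

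$$\varepsilon\le Ct\,\varepsilon^{1/k-\delta}+t\sqrt\varepsilon\le Ct\,\varepsilon^{1/k-\delta}.$$

Thus $\varepsilon^{1-1/k+\delta}\le Ct$. Choosing $\delta<\theta-(k-1)/k$, we get $V(w)^\theta\le C\varepsilon^\theta=o(t)$.

(iii) Let $w_\nu=(p_\nu,y_\nu)\in\Omega$ satisfy $(w_\nu-\bar w)/t_\nu\to d$ and $V(w_\nu)=o(t_\nu^{1+1/k})$. For large $\nu$, the lower level problem at $p_\nu$ is convex, solvable and strictly feasible. So there is $\mu_\nu\ge0$ with

$$\varphi(p_\nu)\le L(p_\nu,y,\mu_\nu)\qquad\text{for all }y\in\mathbb R^m. \tag{4.3}$$

We have $\varphi(p_\nu)=\bar f(w_\nu)-V(w_\nu)\to\bar f(\bar w)$. Taking $y=y^\circ$ shows that $\mu_\nu$ is bounded, so we may assume $\mu_\nu\to\mu$. In the limit, $\bar f(\bar w)\le L(\bar p,y,\mu)$ for all $y$. Hence $\mu\in\Lambda$.

Put $\Delta_\nu(w,u)=L(p,y+u,\mu_\nu)-L(w,\mu_\nu)$. Taking $y=y_\nu+u$ in (4.3) gives

$$V(w_\nu)\ge-\mu_\nu^\top g(w_\nu)-\Delta_\nu(w_\nu,u). \tag{4.4}$$

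With $u=0$, each of the nonnegative terms $-\mu_{\nu,i}\,g_i(w_\nu)$ is seen to be $o(t_\nu^{1+1/k})$. It follows that $\mu^\top\nabla g\,d=0$, and that $\mu_{\nu,i}=o(t_\nu^{1+1/k})$ for $i\notin I$.

Now fix $v\in T_k$ and $\alpha>0$. Let $u_\nu=u(\alpha t_\nu^{1/k})$, with the curve of Lemma 3.3(iv). Then

$$\Delta_\nu(\bar w,u_\nu)=h_0(u_\nu)+\sum_{i\in I}\mu_{\nu,i}h_i(u_\nu)+o(t_\nu^{1+1/k})\le\big(C\alpha^{k+1}+o(1)\big)t_\nu^{1+1/k},$$

with $C$ independent of $\alpha$. Moreover,

$$\begin{aligned}\Delta_\nu(w_\nu,u_\nu)-\Delta_\nu(\bar w,u_\nu)&=\int_0^1u_\nu^\top\big[\nabla_yL(p_\nu,y_\nu+\sigma u_\nu,\mu_\nu)-\nabla_yL(\bar p,\bar y+\sigma u_\nu,\mu_\nu)\big]\,d\sigma\\&=\big(\alpha\,v^\top M(\mu)d+o(1)\big)t_\nu^{1+1/k}.\end{aligned}$$

Insert both estimates into (4.4), divide by $t_\nu^{1+1/k}$ and pass to the limit. We obtain $\alpha\,v^\top M(\mu)d+C\alpha^{k+1}\ge0$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $v^\top M(\mu)d\ge0$. Thus $d\in D_k(\mu)$. □

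The corresponding multiplier rules are as follows.

**Definition 4.2.** Condition $(S_k)$ holds at $\bar w$ if, for every $\mu\in\Lambda$, the inclusion (2.2) has a solution with $\lambda\in\mathbb R^l_+\setminus\{0\}$, $\tau\ge0$ and $-\eta\in T_k$.

Since $a_0=-\sum_{i\in I}\mu_ia_i$, the requirement $-\eta\in T_1$ is equivalent to (2.3). So $(S_1)$ is strong stationarity at every $\mu\in\Lambda$.

**Theorem 4.3.** *Assume (A1)–(A3). Then (1.3) holds for every $k\ge1$. If $\Lambda$ is a singleton and $k\ge2$, then $(S_k)$ holds if and only if $\theta^*>(k-1)/k$.*

*Proof.* By separation, the convex cone $D_k(\mu)$ contains no descent direction exactly when $-\nabla F^\top\lambda$ lies in its polar for some $\lambda\in\mathbb R^l_+\setminus\{0\}$. All the cones involved are polyhedral, so this polar is

$$N_\Omega+\mathbb R\,\nabla g^\top\mu-M(\mu)^\top T_k.$$

As $\nabla g^\top\mu\in N_\Omega$, condition $(S_k)$ says precisely that $D_k$ contains no descent direction. The assertions now follow from Theorem 4.1 and Lemma 2.2(i), (ii). □

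The case $k=1$ compares the hypotheses of the two theorems of [5].

**Corollary 4.4.** *Assume (A1)–(A3). If $\bar w$ is partially calm of some order $\theta>1/2$, then the KKT reformulation is strongly stationary at $(\bar w,\mu)$ for every $\mu\in\Lambda$. In particular, for $C^\infty$ data, the hypotheses of [5, Theorem 5.9] yield the conditions of [5, Theorem 4.7] with $\mu_0=1$.*

The cases $k\ge2$ produce the gaps.

**Corollary 4.5.** *Assume (A1)–(A3).*

(i) *$\theta^*\notin\mathcal G$.*

(ii) *If $\Lambda$ is a singleton and $\theta^*>1/2$, then $\theta^*\in\{3/4,5/6,7/8,\dots\}\cup\{1\}$.*

(iii) *Let $j\ge1$. If $\bar w$ is sharp of some order $\theta>2j/(2j+1)$, then it is sharp of order $(2j+1)/(2j+2)$. If $\Lambda$ is a singleton, $\theta>(2j-1)/(2j)$ is enough.*

*Proof.* By Lemma 3.3(i), $(S_{2j})$ and $(S_{2j+1})$ coincide. By Theorem 4.3, $\theta^*>2j/(2j+1)$ therefore implies $\theta^*\ge(2j+1)/(2j+2)$. If $\Lambda$ is a singleton, $\theta^*>(2j-1)/(2j)$ already implies this. These facts give (i) and (ii).

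Under the hypotheses of (iii), Theorem 4.1 gives $K_{(2j+1)/(2j+2)}\subset D_{2j+1}=D_{2j}\subset K_\theta$. Now apply Lemma 2.2(iii). □

**Remark 4.6.** The gaps concern stationarity and sharp solutions. They do not restrict the order of plain partial calmness, which also depends on higher derivatives of $F$. For instance, take $F=-x^7$ and $f=x^{10}y$ with $|y|\le1$. The largest order of partial calmness at the origin is $7/10\in\mathcal G$, while $\theta^*=1$.

We finally compare the two multiplier systems themselves, with no calmness assumption.

**Proposition 4.7.** *Assume (A1)–(A3). Suppose that (2.4) holds with all $\beta^j$ equal to one $\mu\in\Lambda$. Then (2.2) holds with the same $\lambda,\tau$ and with $\eta=\tau(\bar y-\sum_j\pi_jy^j)$. Moreover $-\eta\in T_k$ for every $k$.*

*Proof.* Let $u^j=y^j-\bar y$. Both $\bar y$ and $y^j$ minimize $L(\bar p,\cdot,\mu)$, so $B(\bar w,u^j)=0$. Thus $\bar w$ minimizes $B(\cdot,u^j)$ over $\Omega$, and by (2.1)

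$$-\nabla_wB(\bar w,u^j)=\nabla\bar f(\bar w)+\nabla g^\top\mu-\nabla_wL(\bar p,y^j,\mu)+M(\mu)^\top u^j\in N_\Omega.$$

Substituting this into (2.4) gives (2.2). Since $h_i(u^j)\le0$ for all $i$, Lemma 3.3(ii) with $\varepsilon\downarrow0$ shows that $u^j\in T_k$. □

The multiplier set of a convex program is the same at all of its solutions. So if $\Lambda$ is a singleton, (2.4) implies every $(S_k)$. Example 5.5 below shows that uniqueness cannot be dropped.

## 5 Sharpness via examples

In this section we show that the threshold $1/2$ and the set $\mathcal G$ cannot be improved. The examples have polynomial data, $l=r=1$ and $X=\mathbb R^n$. We suppress the weight $z=1$, and $\bar w$ is the origin. In each of them the follower has a Slater point and nonempty, locally bounded solution sets, so (A1)–(A3) hold. Repeating the objectives gives examples with any $l$ and $r$, because $V$ and $\Phi$ do not change.

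In the first three examples we verify two properties for a number $e\ge1$.

**(E1)** There is $c>0$ such that $V(w)\ge c(-F(w))^e$ for all $w\in\Omega$ near $0$ with $F(w)<0$.

**(E2)** For small $t>0$ there are $w_t\in\Omega$ with $\|w_t\|=O(t)$, $F(w_t)=-t$ and $V(w_t)=O(t^e)$.

By (E1), the origin is a local efficient solution of (1.1) and is partially calm of order $1/e$. By (E2), it is not stationary of any larger order. Hence $\theta^*=1/e$.

**Example 5.1.** Let $e$ be a positive integer, $F=-x$ and $f=x^e\zeta$, with lower level constraints $-1\le\zeta\le1$. This is a variant of [7, Example 4.5]. Here $V=|x|^e+x^e\zeta$, so (E1) holds, and (E2) holds with $w_t=(t,0)$.

For $e=2$ we have $\Lambda=\{0\}$ and $M(0)=0$. Equation (4.2) of [5] then has no solution with $\mu_0=1$. So partial calmness of order $1/2$ does not even imply weak stationarity of the KKT reformulation.

**Example 5.2.** Let $\rho\ge4$ be even and $e=\rho/(\rho-1)$. Take $F=\xi-x$ and $f=\xi^\rho-x\xi$, with lower level constraints $0\le\xi\le1$. The multiplier is unique. For small $x>0$ we have $\varphi(x)=-c_\rho x^e$ with $c_\rho>0$. If $F<0$, then $0\le\xi<x$ and $V\ge c_\rho x^e-x^2$. This gives (E1) because $e<2$, and $w_t=(t,0)$ gives (E2).

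Thus $\theta^*=(\rho-1)/\rho$, and $(S_1)$ holds. The system (2.4) fails, since $\psi(0)=\{0\}$ and its $x$-component reads $-\lambda=0$.

The remaining values come from nonunique multipliers. In the next example a small multiplier supplies the curvature of the Lagrangian, and a chain of bilinear terms charges a prescribed rational power for using it.

**Example 5.3.** Let $e>1$ be rational and not an integer, and put $j=\lfloor e\rfloor$. Suppose that an even $\rho\ge2$ satisfies

$$\frac1\rho\le e-j<\frac j{\rho-1}. \tag{5.1}$$

Then $\gamma:=j\rho-e(\rho-1)>0$ and $N:=(e-1)/\gamma\ge1$. Write $N=a/b$ with integers $a\ge b\ge1$.

Let $x=(x_0,\dots,x_a)$ and $y=(y_0,\xi,\zeta)$ with $\zeta\in\mathbb R^{a+2}$. For $(\alpha,\beta)$ in the triangle $\Sigma=\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$ put

$$W(x,\alpha,\beta)=(x_1-\beta x_0,\ \dots,\ x_a-\beta x_{a-1},\ x_a,\ x_b-\alpha x_0),$$

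$$\ell(x,\xi,\zeta,\alpha,\beta)=\alpha\xi^\rho-x_0^j\xi+\zeta^\top W(x,\alpha,\beta).$$

The leader minimizes $F=\xi-x_0$. The follower minimizes $y_0$ subject to $0\le\xi\le1$, $-1\le\zeta_i\le1$, and the three constraints $\ell\le y_0$ given by the vertices of $\Sigma$.

The function $\ell$ is convex in $(\xi,\zeta)$ and affine in $(\alpha,\beta)$. By the minimax theorem,

$$-\varphi(x)=\min_{(\alpha,\beta)\in\Sigma}\big\{\Pi(x_0,\alpha)+\|W(x,\alpha,\beta)\|_1\big\},\qquad\Pi(x_0,\alpha)=\max_{0\le\xi\le1}(x_0^j\xi-\alpha\xi^\rho). \tag{5.2}$$

We claim that there is $c>0$ such that, whenever $x_0=t\in(0,1]$,

$$\Pi+\|W\|_1\ge ct^e\qquad\text{on }\Sigma. \tag{5.3}$$

Note that $\gamma+\rho(e-j)=e$. If $\alpha\le t^\gamma$, the choice $\xi=t^{e-j}/2$ gives $\Pi\ge(2^{-1}-2^{-\rho})t^e$.

Now let $\alpha>t^\gamma$. Since $0\le\beta\le1$, we have $|x_i-\beta^it|\le\sum_{h=1}^i|x_h-\beta x_{h-1}|$. Using this for $i=a$ and $i=b$ gives

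$$t\beta^a\le\|W\|_1,\qquad t|\alpha-\beta^b|\le\|W\|_1.$$

Also $\alpha^N\le2^N(\beta^a+|\alpha-\beta^b|)$, because $N\ge1$ and $|\alpha-\beta^b|\le1$. Hence $\|W\|_1\ge2^{-N-1}t\alpha^N\ge2^{-N-1}t^e$. This proves (5.3).

To check (E1), let $w\in\Omega$ be near $0$ with $F(w)<0$. Then $0\le\xi<x_0$ and $|\zeta_i|\le1/2$. At a minimizer $(\alpha,\beta)$ in (5.2) we have $y_0\ge\ell\ge-x_0^{j+1}-\frac12\|W\|_1$. As $\Pi\ge0$,

$$V(w)=y_0-\varphi(x)\ge\tfrac12(\Pi+\|W\|_1)-x_0^{j+1}\ge\tfrac c2x_0^e-x_0^{j+1}.$$

This gives (E1), because $e<j+1$ and $-F\le x_0$.

To check (E2), take $\alpha=t^\gamma$, $\beta=t^{\gamma/b}$, $x_i=\beta^it$ and $y=0$. This point lies in $\Omega$, and $(\alpha,\beta)\in\Sigma$ for small $t$. We have $\|W\|_1=t\beta^a=t^e$. The substitution $\xi=t^{e-j}\sigma$ shows that $\Pi\le t^e\max_{\sigma\ge0}(\sigma-\sigma^\rho)\le t^e$. So $V\le2t^e$.

Together with Corollary 4.5, these examples determine all rational critical orders.

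**Theorem 5.4.** *Let $l,r\ge1$, and let $\theta\in(0,1]$ be rational. There is a BMOP satisfying (A1)–(A3) with $\theta^*=\theta$ if and only if $\theta\notin\mathcal G$. In that case the data can be taken polynomial, and the point can be taken locally efficient, with $\theta$ as its largest order of partial calmness. Every value listed in Corollary 4.5(ii) is attained with a unique multiplier.*

*Proof.* Necessity is Corollary 4.5(i). Let $\theta\notin\mathcal G$ and $e=1/\theta$. If $e$ is an integer, use Example 5.1.

If $1<e<2$, then $\theta\notin\mathcal G$ means that $1/\rho\le e-1\le1/(\rho-1)$ for some even $\rho$. If the second inequality is strict, use Example 5.3. Otherwise $\rho\ge4$, and Example 5.2 applies.

If $e>2$ is not an integer, put $j=\lfloor e\rfloor\ge2$ and let $\rho$ be the least positive even number with $1/\rho\le e-j$. For $\rho=2$, (5.1) is clear. For $\rho\ge4$ we have $e-j<1/(\rho-2)\le j/(\rho-1)$. So Example 5.3 applies in both cases.

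The last assertion follows from Example 5.2 and from Example 5.1 with $e=1$. □

Our last example shows that (2.4) alone does not imply the KKT condition.

**Example 5.5.** Let $x\in\mathbb R^2$, $y=(y_0,\zeta_1,\zeta_2)$ and $F=x_1-x_2$. The follower solves

$$\min_y\ y_0+\|x\|^2\zeta_2\quad s.t.\quad x_1\zeta_1\le y_0,\ \ x_2\zeta_1\le y_0,\ \ -1\le\zeta_1,\zeta_2\le1.$$

For $x\ne0$ every solution has $\zeta_2=-1$, so the origin is a local solution of (1.1). At $x=0$ the solutions are the feasible points with $y_0=0$. The multipliers are the pairs $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$, and the box constraints have zero multipliers. At these points $\nabla_xL=\zeta_1(\mu_1,\mu_2)$.

The system (2.4) holds with $\lambda=1$, $\tau=2$, $\pi_1=\pi_2=1/2$ and

$$y^1=(0,1,0),\quad\beta^1=(1,0),\qquad y^2=(0,-1,0),\quad\beta^2=(0,1).$$

Indeed, its $x$-component is $(1,-1)-(1,-1)=0$. Its $y$-component $(2,0,0)$ is cancelled by twice the gradient of the first constraint.

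On the other hand, equation (4.2) of [5] with $\mu_0=1$ reads $(1,-1)+\eta_{\zeta_1}(\mu_1,\mu_2)=0$. It has no solution for any $\mu\in\Lambda$.

## 6 Conclusions

We have compared the two optimality conditions of [5] under (A1)–(A3). As multiplier systems with a nonzero weight on the upper level objective, neither implies the other (Examples 5.2 and 5.5). When the lower level multiplier is unique, the value function system is the stronger one. Partial calmness of any order above $1/2$ gives strong stationarity at every lower level multiplier, and the bound $1/2$ is exact.

Above $1/2$, the penalty exponent measures how flat the follower's problem is along the adjoint multiplier. A smooth convex function departs from its tangent at an even order, if at a finite order at all, and this produces the gaps $\mathcal G$. No further gap exists, since every rational number in $(0,1]\setminus\mathcal G$ is attained. We have not decided whether $\theta^*$ can be irrational for $C^\infty$ data.
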